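# THE NUMBER OF LOCAL SEARCHES IN MULTI LEVEL METHODS: A CRITICAL DIMENSION FOR GAUSSIAN OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the local searches started by the tolerance-free form of Multi Level Single Linkage (Algorithm A of Rinnooy Kan and Timmer), with the usual critical distance and $\sigma>4$. The objective function is a smooth stationary Gaussian field with compactly supported covariance, which has $W$ local minima in a growing cube in $\mathbb R^n$. If sampling never stops, the number of searches is, in probability, asymptotic to $W$ for $2\le n\le4$, asymptotic to a multiple of $W\log W$ for $n=5$, and of order $W^{(n-1)/4}$ for $n\ge6$. Dimension five is also critical for samples of size $W^\alpha$, $\alpha>1$. A slightly larger critical distance restores one search per minimum, asymptotically, in each fixed dimension.

## 1. INTRODUCTION

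Multistart attacks the global optimization problem

$$\min_{x\in S}f(x),\qquad S\subset\mathbb R^n,\tag{1}$$

by applying a local search procedure $P$ to every point of a uniform sample. The multi level methods of [Rinnooy Kan & Timmer 1985] skip a point whenever a better sample point lies within a critical distance. For a sample of size $k$, the corresponding ball contains about $\sigma\log k$ points. The aim is to spend one search on each local minimum. What Rinnooy Kan and Timmer prove for Multi Level Single Linkage is that, with probability 1, every minimum is found and, if $\sigma>4$, the number of searches is finite.

Later work weakened the assumptions on $f$ [Locatelli 1998], changed the starting rule [Locatelli & Schoen 1999], and admitted parallel or noisy evaluations [Larson & Wild 2018; Jaiswal & Larson 2022]. These analyses keep $f$ fixed, and they typically dispose of the stationary points by means of a small tolerance $\upsilon$. As far as we know, none of them asks how the finite number of searches compares with the number $W$ of minima when $W$ is large.

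We answer this question for smooth stationary Gaussian objective functions with finite range of dependence. The method we study is Algorithm A of Rinnooy Kan and Timmer, from which they derive Multi Level Single Linkage. It needs no tolerance $\upsilon$, since a known minimum simply blocks the points within the critical distance. For $\sigma>4$ and any strictly descent $P$, the number of searches behaves in probability as follows. The constants $c,c',c''$ are positive and are identified below.

| | sample size $W^\alpha$, $\alpha>1$ | unlimited sampling |
|---|---|---|
| $n=2,3,4$ | $\sim W$ | $\sim W$ |
| $n=5$ | $\sim(1+c)W$ | $\sim c'W\log W$ |
| $n\ge6$ | $\sim c''W(\log W)^{(n-5)/(n-1)}$ | of order $W^{(n-1)/4}$ |

The cause is bad scaling, which Rinnooy Kan and Timmer already blamed for the superfluous searches in their experiments. Heuristically, if the Hessian at a stationary point has one eigenvalue of size $\eta$ and the others are positive, then the points better than a nearby sample point can form a needle that fills a fraction $\eta^{(n-1)/2}$ of the critical ball. If the ball holds $\lambda$ sample points and $\eta\approx\lambda^{-2/(n-1)}$, the needle is often empty. A fraction of order $\eta^2$ of the stationary points is this flat. (The close pairs of stationary points that accompany such Hessians are studied in [Beliaev et al. 2020; Azaïs & Delmas 2022].) The $j$-th doubling of the sample should therefore cost about $Wj^{-4/(n-1)}$ extra searches, and this is summable only for $n\le4$.

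Section 2 specifies the method and the model. In Section 3 we bound the number of superfluous starting points, and in Section 4 we find its exact rate. Section 5 derives the table and a series test for the critical distance, and ends with some remarks.

## 2. THE METHOD AND THE MODEL

Throughout, $n\ge2$ is fixed and

$$\theta=4/(n-1).$$

We write $m$ for Lebesgue measure, $B(x,r)$ for a closed ball and $\omega=m(B(0,1))$. The set $S$ is a cube of volume $V\ge3^n$, and $S^\circ$ consists of its points at distance at least 1 from the boundary. Positive constants $c,C$ may change from line to line, but do not depend on $V$ or on the iteration.

The critical distance $r_k$ is defined by

$$\omega r_k^n=V\lambda_k/k,\tag{2}$$

where $\lambda_k$ does not depend on $V$. We assume that $\lambda_{2k}/\lambda_k\to1$. We also assume that, for large $k$, $\lambda_k$ is nondecreasing, $\lambda_k/k$ is nonincreasing, and

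$$\sigma\log k\le\lambda_k\le(\log k)^\ell$$

for some $\sigma>4$ and some $\ell$. The usual choice is $\lambda_k=\sigma\log k$.

Of $P$ we only require that it is measurable and that $P(x)$ is a local minimum of $f$ on $S$ in the same component of $\{z\in S\mid f(z)\le f(x)\}$ as $x$. Any strictly descent procedure has this property. With one new point per iteration and a strip along the boundary excluded, Algorithm A takes the following form. The set $X^*$ is initially empty.

**Algorithm A (iteration $k$)**

- Step 1. Draw $x_k$ uniformly from $S$, independently of $f$ and of the earlier points.
- Step 2. Consider $x_1,\dots,x_k$ in order of increasing function value. Apply $P$ to $x_i$ and add the result to $X^*$, unless
  - (a) $x_i\notin S^\circ$, or $P$ has been applied to $x_i$ before; or
  - (b) $B(x_i,r_k)$ contains a sample point with smaller function value; or
  - (c) $B(x_i,r_k)$ contains an element of $X^*$.

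Let $N(T)$ be the number of local searches in the first $T\le\infty$ iterations. Let $W$ be the number of local minima of $f$ in the interior of $S$.

The objective function is a centred stationary Gaussian field on $\mathbb R^n$. Its covariance function is infinitely differentiable, is not identically zero, and vanishes beyond some distance $R$. At a point $x$ we use the following notation.

- $G$ is the gradient, and $H$ is the Hessian, with operator norm $|H|$.
- $h_1\le\dots\le h_n$ are the eigenvalues of $H$, and $h_*=\min_i|h_i|$.
- $e_1,\dots,e_n$ are orthonormal eigenvectors, with random signs. In this basis $G=(G_1,G')$.
- $L$ is 1 plus the largest operator norm of the derivatives of order 2, 3 and 4 on $B(x,1)$.

We recall some standard facts [Adler & Taylor 2007; Azaïs & Wschebor 2009]. With probability 1, $f$ is smooth and its stationary points are nondegenerate, so the sample values are distinct. Since the spectral measure has a density, the partial derivatives at a point are jointly nondegenerate. Moreover $G$ and $H$ are independent, and $\Pr(L>s)\le Ce^{-cs^2}$. If $p_0$ is the density of $G$ at 0, the Kac–Rice formula states that

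$$E\,\#\{x\in S\mid G=0,\ H\in\mathcal H\}=Vp_0\,E[\,|\det H|;\,H\in\mathcal H\,]\tag{3}$$

for Borel sets $\mathcal H$. By the ergodic theorem, $W/V$ tends in probability to $\rho=p_0E[\det H;\,h_1>0]$ as $V\to\infty$.

Passing from $H$ to its eigenvalues and eigenvectors has Jacobian proportional to $\prod_{i<j}(h_j-h_i)$. Hence $(G_1,G',h)$ has a density on $\mathbb R^n\times\{h_1\le\dots\le h_n\}$ which is

$$\text{continuous and at most }Ce^{-c|h|^2}.\tag{4}$$

At $G=0$ it equals $p_0\pi(h)$, where $\pi$ is the density of $h=(h_1,\dots,h_n)$.

We say that $x$ is *trapped* by a local minimum $x^*$ if the component of $\{f\le f(x)\}$ containing $x$ lies in the interior of $B(x,1)$ and has $x^*$ as its only stationary point. It is *$r$-trapped* if in addition $|x-x^*|\le r$. It is *$r$-clear* if $B(x,r)$ contains no local minimum of $f$. A sample point in $S^\circ$ is *exposed* in iteration $k$ if (b) fails.

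Put $\bar r_k=\min(r_k,1)$. Let $U(T)$ count the sample points that are exposed and not $\bar r_k$-trapped in some iteration $k\le T$. Let $U^-(T)\le U(T)$ count those that are exposed and $\bar r_k$-clear in some iteration $k\le T$.

By (c), a search from an $\bar r_k$-trapped point yields a new minimum. Thus

$$N(T)\le W+U(T).\tag{5}$$

Conversely, if $r_k<1$, a point that is exposed and $r_k$-clear in iteration $k$ has been used as a starting point by the end of that iteration. Neither $U$ nor $U^-$ depends on $P$.

We shall need a version of the Newton–Kantorovich argument.

LEMMA 1. Suppose that $h_*>0$ and $16L|G|\le h_*^2$, and put $\nu=|H^{-1}G|$. Then $B(x,h_*/(2L))$ contains exactly one stationary point $x^*$, and

$$|x^*-x|\le2\nu,\qquad \bigl||x^*-x|-\nu\bigr|\le2L\nu^2/h_*.$$

If $h_1<0$, then $x^*$ is not a local minimum. If $h_1>0$, then $x$ is trapped by $x^*$.

PROOF. The radius $s=h_*/(2L)$ is less than $1/2$, and on $B(x,s)$ the Hessian is within $h_*/2$ of $H$. So its signature is constant there, and $\Phi(z)=z-H^{-1}\nabla f(z)$ has Lipschitz constant $1/2$. It follows that $\Phi$ maps $B(x,2\nu)\subset B(x,s)$ into itself, and that its fixed point $x^*$ is unique in $B(x,s)$. The second estimate follows from $|\Phi(x)-x|=\nu$ and $|D\Phi(z)|\le L|z-x|/h_*$.

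If $h_1>0$, then $f$ is strictly convex on $B(x,s)$. On the boundary of this ball $f-f(x)\ge h_1s^2/4-|G|s>0$, so $x$ is trapped. □

## 3. SUPERFLUOUS STARTING POINTS

For $t$ a power of 2, *stage $t$* consists of the iterations $t/2<k\le t$. Sums over $t$ run over powers of 2. We only consider large $t$, since a bounded number of iterations involves a bounded number of points.

Within stage $t$ we write $r=\bar r_t$, $\lambda=\lambda_t$ and $\mu=t\omega r^n/V$. Note that $\mu=\lambda$ if $r_t\le1$. Let $\beta$ be the fraction of $B(x,r)$ on which $f<f(x)$.

If $x_i=x$ is exposed during stage $t$, then the first $t/2$ other sample points avoid a set of probability $\mu\beta/t$. Hence, for every $i\le t$, the probability that $x_i$ is exposed and not $\bar r_k$-trapped in some iteration $k$ of stage $t$ is at most

$$q_t=E\bigl[e^{-\mu\beta/2};\ x\text{ is not }r\text{-trapped}\bigr].\tag{6}$$

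So the expected increments of $U$ and $U^-$ in stage $t$ are at most $tq_t$.

We call stage $t$ *late* if $r_t\le\lambda_t^{-50}$. Let $t_0$ be the first power of 2 above $V(\log V)^{(50n+1)\ell+1}$. By (2), all stages $t\ge t_0$ are late when $V$ is large. Up to iteration $t_0$ the method performs as intended in every dimension.

LEMMA 2. Let $W_0$ be the number of interior minima found in the first $t_0$ iterations. As $V\to\infty$, both $EU(t_0)$ and $E(W-W_0)$ are $o(V)$.

PROOF. First let $t\le V\sqrt{\log V}$. Partition $S$ into $n_t\le C(1+t/\lambda_t)$ cells of diameter at most $r_t$. A point exposed in stage $t$ was the best of its cell either in iteration $t/2$ or when it was drawn. By exchangeability, $x_k$ is the best of its cell when drawn with probability at most $n_t/k$. So at most $2n_t$ points are exposed in expectation. The sum over these stages is $O(V/\sqrt{\log V})$.

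There remain $O(\log\log V)$ stages up to $t_0$. In each of them $\mu\ge c\sqrt{\log V}$ and $t/V\le\mu^C$. Put $\zeta=1/(16n^2)$. The events $L>\mu^\zeta$ and $\beta>\mu^{\zeta-1}$ contribute at most $Ce^{-c\mu^\zeta}$ to (6). Assume that neither occurs.

If $f(z)\le f(x)$ and $0<s\le|\nabla f(z)|/L$, Taylor's formula shows that $f<f(x)$ on the open ball of radius $s$ centred at $z-s\nabla f(z)/|\nabla f(z)|$, provided that this ball lies in $B(x,1)$. Taking $z=x$ gives $\beta\ge\min(|G|/(Lr),1/2)^n$, and therefore

$$|G|\le r\mu^{2\zeta-1/n}.$$

If $h_1>\mu^{-1/(4n)}$, then $x$ is $r$-trapped by Lemma 1.

Suppose that $h_1<-\mu^{-1/(4n)}$. Orient $e_1$ so that $G_1\le0$, and take $z=x+r|h_1|e_1/(2L)$. Then $f(z)\le f(x)$ and $|\nabla f(z)|\ge rh_1^2/(4L)$. The ball described above, with $s=rh_1^2/(4L^2)$, lies in $B(x,r)$. This gives $\beta\ge4^{-n}\mu^{-1/2-2n\zeta}>\mu^{\zeta-1}$, a contradiction.

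Hence only $|h_1|\le\mu^{-1/(4n)}$ contributes, and (4) yields

$$tq_t\le Ctr^n\mu^{2n\zeta-1-1/(4n)}\le CV\mu^{-1/(8n)}.$$

Summing proves the first assertion.

For the second, fix $K\ge1$. Let $x^*$ be a minimum at distance at least 2 from the boundary, with $L\le K$ and $h_1\ge1/K$ at $x^*$. On $B(x^*,s)$, $s=1/(2K^2)$, the eigenvalues of the Hessian lie in $[1/(2K),K]$. With conditional probability tending to 1 uniformly, one of the first $t_0$ points falls in $B(x^*,s/(4K))$.

In that case let $x$ be the best sample point in $B(x^*,s)$. All points of this ball with $f\le f(x)$ are within $s/\sqrt8$ of $x^*$. Since $r_{t_0}\to0$, the point $x$ is exposed in iteration $t_0$, is trapped by $x^*$, and can be blocked in (c) only by $x^*$. Thus $x^*\in X^*$ after that iteration.

The expected number of minima near the boundary is $o(V)$. The intensity of minima with $L>K$ or $h_1<1/K$ tends to 0 as $K\to\infty$. □

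We turn to the late stages. Fix $\beta_0<1/2$ with $\sigma\beta_0>2$. Call $x$ *regular* if $L\le r^{-1/(8n)}$ and $h_*\ge r^{1/4}$. Put $g=G/r$ and

$$\xi=\max\left(\frac{|h_1|}{|H|},\ \frac{|g_1|}{|H|},\ \frac{|g|^2}{|H|^2}\right).$$

LEMMA 3. If $r$ is small enough and $x$ is regular but not $r$-trapped, then $\beta\ge\min(\beta_0,\,c\,\xi^{(n-1)/2})$.

PROOF. For $|z|\le1$, the function $(f(x+rz)-f(x))/r^2$ differs from

$$Q(z)=g\cdot z+\tfrac12z\cdot Hz$$

by at most $Lr\le r^{15/16}$. This error is negligible compared with $h_*$.

Suppose that $|g|>|H|$, so that $\xi=|g|^2/|H|^2$. Every $z$ in the unit ball with $g\cdot z<-|H|$ gives a point better than $x$. Hence $\beta\ge\beta_0$ once $\xi$ exceeds some constant. Every $z$ with $|z|\le1/2$ and $g\cdot z\le-|g|/4$ also gives a better point. Hence $\beta\ge c$, which covers the remaining values of $\xi$.

Now let $|g|\le|H|$. Let $Q$ attain its minimum $-d$ over $B(0,1/2)$ at $z_0$, and note that $d\le|H|$. We claim that $d\ge|h_1|/8$.

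For $h_1<0$, take $z=\pm e_1/2$. For $h_1>0$, Lemma 1 applies because $16L|G|\le16r^{7/8}\le h_*^2$. As $x$ is not $r$-trapped, $z^*=-H^{-1}g$ has norm above $1/2$. With $s=1/(2|z^*|)<1$ we get

$$Q(sz^*)=(s^2/2-s)\,z^*\cdot Hz^*\le-\tfrac12s^2h_1|z^*|^2=-h_1/8,$$

which proves the claim.

The points $\pm e_1/2$ now give $|g_1|\le4d$, and the point $-g/(2|H|)$ gives $3|g|^2\le8d|H|$. Altogether $\xi\le8d/|H|$.

Either $\nabla Q(z_0)=0$, or $|z_0|=1/2$ and $\nabla Q(z_0)$ is a negative multiple of $z_0$. From $Q(z_0)\le Q(-z_0)$ we have $g\cdot z_0\le0$, so that $z_0\cdot\nabla Q(z_0)=-2d-g\cdot z_0\ge-2d$. In both cases $|\nabla Q(z_0)|\le4d$. Therefore

$$Q(z_0+y)\le-d+4d|y|+4dy_1^2+\tfrac12|H||y'|^2\le-d/2$$

whenever $|y_1|\le1/32$ and $|y'|\le\sqrt{d/|H|}/32$. Since $d\ge h_*/8$, all these $y$ give better points. They fill a volume $c(d/|H|)^{(n-1)/2}$. □

We use this to estimate (6). Points with $\beta\ge\beta_0$ contribute at most $t^{-\sigma\beta_0/2}$. If $\beta<\beta_0$, Taylor's formula forces $|G|\le CLr$. By (4) and the tail bound for $L$, the probability that this happens at an irregular point is at most $Cr^{n-1/8}r^{1/4}$.

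For the remaining points we need the distribution of $\xi$. If $\xi\le u<1$, then $|H|=h_n$ and

$$|h_1|\le uh_n,\qquad|G_1|\le ruh_n,\qquad|G'|\le r\sqrt u\,h_n.$$

So (4) gives $\Pr(\xi\le u)\le Cr^nu^{(n+3)/2}$. For $u\ge1$ the same bound follows from $|G|\le r\sqrt u|H|$. Since $(n+3)/(n-1)=1+\theta$, integration yields

$$E\exp(-c\lambda\xi^{(n-1)/2})\le Cr^n\lambda^{-1-\theta}.$$

Let $q_t(u)$ be the part of (6) that comes from points which are irregular or have $\xi\ge u$. Applying Lemma 3 and splitting the exponent into two halves, we find for late stages and $u\ge0$ that

$$tq_t(u)\le\Delta_t+CV\lambda^{-\theta}\exp\bigl(-c\lambda u^{(n-1)/2}\bigr),\qquad\Delta_t=t^{1-\sigma\beta_0/2}+CV\lambda r^{1/8}.\tag{7}$$

Because $r\le\lambda^{-50}$ and $\theta\le4$, we have $\Delta_t=o(V\lambda^{-\theta})$ as $t\to\infty$. In particular,

$$tq_t\le CV\lambda^{-\theta}.\tag{8}$$

Also $\lambda r^{1/8}\le r^{1/10}$, which decreases geometrically from stage to stage. Hence $\sum_t\Delta_t$ converges for fixed $V$, and $\sum_{t>t_0}\Delta_t=o(V)$.

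## 4. THE EXACT RATE

The order in (8) is sharp, and the constant comes from a planar Poisson process. For $a,b\in\mathbb R$, $y\in\mathbb R^{n-1}$, $h_2,\dots,h_n>0$ and $s>0$, put

$$\psi(s)=\frac1\omega\,m\Bigl\{(v,w)\in\mathbb R\times\mathbb R^{n-1}\Bigm||v|\le s^{-1/n},\ bv+\tfrac12av^2+y\cdot w+\tfrac12\textstyle\sum_{i\ge2}h_iw_i^2<0\Bigr\}.\tag{9}$$

Let $\Pi$ be a unit Poisson process on $(0,\infty)^2$. Call $s$ *open* if

$$\Pi\cap\bigl((0,s]\times(0,\psi(s)]\bigr)=\emptyset\qquad\text{and}\qquad|b|>as^{-1/n}.\tag{10}$$

Let $\tau(s)$ be the supremum of the open times in $(0,s]$, or 0 if there are none. Taking $h_2=\dots=h_n=1$, define

$$\gamma=\frac1{\omega\log2}\int E[\tau(1)-\tau(\tfrac12)]\,da\,db\,dy.$$

This number depends only on $n$. It is positive, because time 1 is open with positive probability when $a<0$. Finally, let

$$D=\int_{0<h_2<\dots<h_n}(h_2\cdots h_n)^{1+\theta/2}\,\pi(0,h_2,\dots,h_n)\,dh_2\cdots dh_n,\qquad\Gamma=\frac{\gamma p_0D}{\rho}.$$

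The constant $\Gamma$ does not change when $H$ is multiplied by a positive number. For an isotropic field, the law of $H$ is determined up to such a factor, so that $\Gamma$ then depends only on $n$.

THEOREM 1. We have $0<\Gamma<\infty$. Let $t\to\infty$ through late stages, with $V$ fixed or varying, and let $Z$ be the increment of either $U$ or $U^-$ in stage $t$. Then

$$EZ\sim(\log2)\,\Gamma\rho\,m(S^\circ)\,\lambda_t^{-\theta}.$$

If moreover $V\lambda_t^{-\theta}\to\infty$, then $E|Z-EZ|=o(EZ)$.

PROOF. *Truncation.* Put $\eta=\lambda^{-2/(n-1)}$ and

$$a=h_1/\eta,\qquad b=G_1/(r\eta),\qquad y=G'/(r\sqrt\eta).$$

By (2),

$$t\,dh_1\,dG=\omega^{-1}V\lambda^{-\theta}\,da\,db\,dy.\tag{11}$$

Let $J$ be the set of points $x$ at which

$$1/K\le|a|\le K,\qquad|b|,|y|\le K,\qquad1/K\le h_2\le h_n\le K,\tag{12}$$

$$L\le M,\qquad|D^3f(x)[e_1,e_1,e_1]|\ge1/M.\tag{13}$$

Let $\varepsilon<1/2$ be a power of $1/2$, and let $Z'$ be the part of $Z$ due to points $x_i\in J$ with $i>\varepsilon t$. We claim that $\limsup E(Z-Z')/(V\lambda^{-\theta})$ is arbitrarily small if $\varepsilon$ is small, $K$ is large, and then $M$ is large.

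By (8), the indices $i\le\varepsilon t$ contribute at most $C\varepsilon$ to this ratio. By (7), points with $\xi\ge K'\eta$ contribute little if $K'$ is large.

If $\xi<K'\eta$, then $|a|,|b|\le K'h_n$, $|y|\le\sqrt{K'}h_n$ and $h_2\ge-K'\eta h_n$. On this region $\exp(-c\sum_{i\ge2}h_i^2)$ is integrable in $(a,b,y,h_2,\dots,h_n)$. By (4) and (11), the part of the region that violates (12) contributes little if $K$ is large.

Finally, condition on values of $(G,H)$ that satisfy (12). These values are bounded. The field is then a smooth linear function of them plus an independent smooth field, and the third derivative in any unit direction has conditional variance bounded away from 0. So (13) holds with conditional probability tending to 1 as $M\to\infty$, uniformly. This proves the claim. Constants may now depend on $\varepsilon,K,M$.

*The expectation.* For $s\in\{\frac12,1\}$, let $Y(s)$ count the points $x_i\in J$ with $i>\varepsilon t$ that are counted by $U(st)$, respectively $U^-(st)$. Then $Z'=Y(1)-Y(\frac12)$.

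Fix $f$ and $x\in J\cap S^\circ$, and let $A_k=\{z\in B(x,r_k)\mid f(z)<f(x)\}$. Let $z_1,z_2,\dots$ be independent and uniform on $S$. Call $k$ open if $z_1,\dots,z_{k-1}\notin A_k$ and $x$ is not $r_k$-trapped, respectively is $r_k$-clear. Let $k(s)$ be the last open $k$ in $(\varepsilon t,st]$, or $\varepsilon t$ if there is none.

Given $x_i=x$, the other sample points are distributed as the $z_j$. So $x_i$ is counted with probability $\Pr(k(s)\ge i)$. Summing over $i$ and using stationarity, we obtain

$$EZ'=\frac{m(S^\circ)}V\,E\bigl[k(1)-k(\tfrac12);\ x\in J\bigr].\tag{14}$$

Fix $(a,b,y,h_2,\dots,h_n)$ as in (12). The following limits are uniform over the functions $f$ that have these parameters and satisfy (13). If $k/t\to s\in[\varepsilon,1]$, then $r_k/r\to s^{-1/n}$. For $z=x+r(v,\sqrt\eta\,w)\in B(x,r_k)$, the quantity $(f(z)-f(x))/(r^2\eta)$ equals the polynomial in (9) up to an error $O(r/\eta)=o(1)$. Hence

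$$t\,m(A_k)/V\to\psi(s).$$

By Lemma 1, $B(x,c\eta)$ contains exactly one stationary point, at distance $r(|b/a|+o(1))$ from $x$. It traps $x$ if $a>0$ and is not a minimum if $a<0$. So "not $r_k$-trapped" and "$r_k$-clear" both turn into the second condition in (10).

Let $\varpi_j$ be the least height of a point of $\Pi$ above the interval $((j-1)/t,j/t]$. The sets $A_k$ are nested. Therefore the events $\{z_j\in A_k\}$ have the same joint law as the events $\{\varpi_j\le-t\log(1-m(A_k)/V)\}$, and we may identify them.

The least height of $\Pi$ above $(0,s]$ has finitely many jumps in $[\varepsilon,1]$. Between jumps, both conditions for being open weaken as time increases. So the last open time is decided by checking the conditions just before each jump and at the endpoint. With probability 1, and for almost all $(a,b)$, none of these checks is a borderline case. We conclude that $k(s)/t\to\max(\tau(s),\varepsilon)$ for $s=\frac12,1$.

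Apply bounded convergence to (14), using (4) and (11). Then let $M\to\infty$, $K\to\infty$ and $\varepsilon\to0$. By the truncation estimate and monotone convergence,

$$\frac{EZ}{m(S^\circ)\lambda^{-\theta}}\to\frac{p_0}\omega\int\pi(0,h_2,\dots,h_n)\,E[\tau(1)-\tau(\tfrac12)]\,da\,db\,dy\,dh_2\cdots dh_n,$$

where $0<h_2<\dots<h_n$. The limit is finite by (8).

Let $\kappa=(h_2\cdots h_n)^{1/(n-1)}$. Replace $a,b,y_i,w_i$ by $\kappa a$, $\kappa b$, $\sqrt{\kappa h_i}\,y_i$, $\sqrt{\kappa/h_i}\,w_i$. This reduces (9) and (10) to the case $h_i=1$, and it multiplies $da\,db\,dy$ by $\kappa^{n+1}=(h_2\cdots h_n)^{1+\theta/2}$. The limit is therefore $(\log2)\gamma p_0D$, as asserted.

*Concentration.* We first show that every ball $B$ of radius $R+2$ satisfies

$$m(J\cap B)\le CV/t.\tag{15}$$

Let $x\in J$, and take unscaled coordinates $(v,w)$ centred at $x$, with $v$ along $e_1$. For a small constant $\delta$, on the cylinder $|v|,|w|\le\delta$ we have

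$$\nabla_w^2f\ge1/(2K),\qquad|\partial_v\nabla_wf|\le2M\delta,\qquad|\nabla_wf(v,0)|\le M\delta^2+o(1).$$

Hence $\nabla_wf=0$ defines a single smooth curve $w(v)$ in the cylinder, with $|w'|\le4KM\delta$.

Put $F(v)=f(v,w(v))$. Since $\nabla_wf$ vanishes along the curve, $F'''=D^3f[e,e,e]$ with $e=(1,w')$. By (13), $F'''$ has no zero if $\delta$ is small enough. By Rolle's theorem, the cylinder contains at most two stationary points.

Every $x\in J$ is within $Cr$ of a stationary point $x^*$. Covering $J\cap B$ by boundedly many balls of radius $\delta/2$ centred in $J$, we see that boundedly many $x^*$ occur. Moreover

$$|\nabla^2f(x^*)(x-x^*)|\le|G|+Cr^2\le Cr\sqrt\eta,$$

and $n-1$ eigenvalues of $\nabla^2f(x^*)$ exceed $1/(2K)$. So $x$ lies in a box around $x^*$ of volume $Cr^n\eta^{(n-1)/2}\le CV/t$. This proves (15).

Write $Y=Y(s)=\sum_iI_i$ as a sum of indicators. Let $I_i^j\ge I_i$ be the indicator obtained when $x_j$ is ignored in (b). The two agree unless $x_j\in B(x_i,1)$, so $EI_i^j\le EI_i/(1-\omega/V)$. By (15), the pairs $i\ne j$ with $|x_i-x_j|\le R+2$ contribute at most $C\,EY$ to $EY^2$.

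For the other pairs we use the following result of [Joag-Dev & Proschan 1983]. The cell indicators of independent multinomial trials are negatively associated, so two decreasing functions of disjoint sets of these indicators have nonpositive covariance.

Given $f,x_i,x_j$, the indicators $I_i$ and $I_j$ are such functions. The cells are those cut out by the sets $A_k$ of $x_i$ and of $x_j$, which lie in disjoint unit balls. Thus

$$E[I_iI_j\mid f,x_i,x_j]\le E[I_i^j\mid f,x_i]\;E[I_j^i\mid f,x_j].$$

The two factors depend on $f$ only through unit balls more than $R$ apart, so they are independent given $x_i,x_j$. These pairs therefore contribute at most $(1-\omega/V)^{-2}(EY)^2$.

By (4) and (11), $EY\le t\Pr(x\in J)\le CV\lambda^{-\theta}$. It follows that $\operatorname{Var}Y\le CV\lambda^{-\theta}$. If $V\lambda^{-\theta}\to\infty$, we get $E|Z'-EZ'|=o(V\lambda^{-\theta})$, and the truncation estimate transfers this to $Z$. □

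## 5. THE NUMBER OF LOCAL SEARCHES

It remains to add up the stages. Every point $x_i$ with $i>t_0$ that is counted by $U^-(T)$ causes a search after iteration $t_0$. Hence

$$N(T)\ge W_0+U^-(T)-U^-(t_0)-U_0,\tag{16}$$

where $U_0$ counts the points with $i\le t_0$ that enter $U^-$ after iteration $t_0$. By (8), $EU_0\le\sum_{t>t_0}t_0q_t=o(V)$.

Suppose that $T\ge t_0$ and $V\lambda_T^{-\theta}\to\infty$. Theorem 1 holds along every sequence of late stages, and therefore uniformly over the stages $t_0<t\le2T$. Furthermore, the sum of $1/(k\lambda_k^\theta)$ over stage $t$ is asymptotic to $\lambda_t^{-\theta}\log2$. The sum over a single stage, or over $V<k\le t_0$, is $o(1)$. By monotonicity we may thus round $T$ to a power of 2.

Lemma 2 and Theorem 1 now show that the bounds (5) and (16) agree asymptotically. Dividing by $W$, we arrive at the next theorem.

THEOREM 2. Under the assumptions of Section 2, let $V\to\infty$, and let $T=T(V)\ge t_0$ satisfy $V\lambda_T^{-\theta}\to\infty$. Then, in probability,

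$$\frac{N(T)}W\sim1+\Gamma\sum_{V<k\le T}\frac1{k\lambda_k^\theta}.$$

In particular, if $\lambda_k=\sigma\log k$ and $\log T/\log V\to\alpha\in(1,\infty)$, then

$$\frac{N(T)}W\sim\begin{cases}1,&2\le n\le4,\\[2pt]1+\Gamma\sigma^{-1}\log\alpha,&n=5,\\[2pt]\Gamma\sigma^{-\theta}\,\dfrac{\alpha^{1-\theta}-1}{1-\theta}\,(\log W)^{(n-5)/(n-1)},&n\ge6.\end{cases}$$

□

By monotonicity in $T$ and continuity in $\alpha$, the second statement also holds for the random sample size $\lceil W^\alpha\rceil$. The value $\alpha=2$ is of special interest. The Bayesian estimate of the number of minima, when $w$ have been seen in a sample of size $k$, is $w(k-1)/(k-w-2)$ [Boender & Rinnooy Kan 1987]. In their experiments, Rinnooy Kan and Timmer stop when the estimate falls below $w+\frac12$, and this requires $k>2w^2+3w+2$.

With unlimited sampling, the superfluous searches end because $S$ contains a flattest stationary point. Let $\chi>0$ be the least value of $|h_1|/|H|$ over the stationary points in $S$, with $\chi=1$ if there are none.

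Suppose that, in a late stage, a regular point $x\in S^\circ$ has $\xi<u<1/2$. Then $|G|\le rL$, and Lemma 1 provides a stationary point within $2Lr^{3/4}$ of $x$. Its Hessian differs from $H$ by at most $2L^2r^{3/4}\le2r^{5/8}=o(h_*)$. Hence $\chi<2u$. So for every large late stage $T$,

$$E\bigl[U(\infty)-U(T);\ \chi\ge2u\bigr]\le\sum_{t>T}tq_t(u).\tag{17}$$

By (3) and (4), we also have

$$\Pr(\chi<2u)\le CVu^2.\tag{18}$$

THEOREM 3. Under the assumptions of Section 2, $N(\infty)$ is finite with probability 1 for each fixed $V$. Its expectation is finite if and only if

$$\sum_k\frac1{k\,\lambda_k^{4/(n-1)}}<\infty,\tag{19}$$

where the sum runs over large $k$. If (19) holds, then $N(\infty)/W\to1$ in probability as $V\to\infty$.

PROOF. For fixed $V$ all large stages are late. Since $\lambda_t\ge\sigma\log t$, the bound (7) shows that (17) is finite for every $u\in(0,1/2)$. Letting $u\to0$ gives $U(\infty)<\infty$ with probability 1, and (5) proves the first assertion.

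Condition (19) is equivalent to $\sum_t\lambda_t^{-\theta}<\infty$. If it holds, then $EN(\infty)<\infty$ by (5) and (8). If it fails, then $EU^-(\infty)=\infty$ by Theorem 1. Apart from a bounded number of initial sample points, every point counted by $U^-$ causes a search, so $EN(\infty)=\infty$.

Finally, (19), (8) and Lemma 2 give $EU(\infty)=o(V)$. The last assertion follows from $W_0\le N(\infty)\le W+U(\infty)$. □

The usual critical distance satisfies (19) exactly when $n\le4$. For $n\ge5$, any $\lambda_k=(\log k)^s$ with $s>(n-1)/4$ satisfies it. Our last theorem gives the cost of keeping the usual choice.

THEOREM 4. Under the assumptions of Section 2, let $\lambda_k=\sigma\log k$ with $\sigma>4$, and let $V\to\infty$.

1. If $2\le n\le4$, then $N(\infty)/W\to1$ in probability.
2. If $n=5$, then $N(\infty)/(W\log W)\to\Gamma/\sigma$ in probability.
3. If $n\ge6$, then $N(\infty)/W^{(n-1)/4}$ and its reciprocal are bounded in probability.

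PROOF. Part 1 follows from Theorem 3. For the other parts take $u=\delta V^{-1/2}$ with $\delta>0$ fixed. By (18), the event $\chi\ge2u$ has probability at least $1-C\delta^2$. By (7) and (17), for every power of two $T\ge t_0$,

$$E\bigl[U(\infty)-U(T);\ \chi\ge2u\bigr]\le o(V)+CV\sum_{j>\log_2T}j^{-\theta}\exp\bigl(-c_\delta\,jV^{-1/\theta}\bigr),\tag{20}$$

with $c_\delta>0$.

Let $n=5$, so that $\theta=1$, and choose $T$ with $\log T\sim V/\log V$. The right side of (20) is then $O(V\log\log V)$. By Theorem 2 and its proof, both $N(T)$ and $W+U(T)$ are asymptotic to $\Gamma\sigma^{-1}W\log W$. Since $N(T)\le N(\infty)\le W+U(\infty)$ and $\delta$ is arbitrary, part 2 follows.

Let $n\ge6$, so that $\theta<1$. With $T=t_0$, the right side of (20) is $O(V^{1+(1-\theta)/\theta})=O(V^{1/\theta})$. Together with (5) and Lemma 2, this shows that $N(\infty)/V^{1/\theta}$ is bounded in probability.

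For the converse, let $\varepsilon_V\to0$ with $\varepsilon_V\ge1/\log V$, and take $\log T\sim\varepsilon_VV^{1/\theta}$. Theorem 2 applies, and gives $N(\infty)\ge c\,\varepsilon_V^{1-\theta}V^{1/\theta}$ with probability tending to 1. As $\varepsilon_V$ may tend to 0 arbitrarily slowly, $V^{1/\theta}/N(\infty)$ is bounded in probability. Since $1/\theta=(n-1)/4$ and $W/V\to\rho$, part 3 follows. □

The lower bound (16) remains valid if the radius in (c) is reduced or if (c) is dropped. It therefore applies to Multi Level Single Linkage on the full sample with $\upsilon=0$. We make no claim for a fixed $\upsilon>0$, which can hide from the method the close pairs of stationary points that drive our results.

The totals in Theorem 4 for $n\ge5$ accumulate only over extremely large samples. They give the size of the number which the classical theory shows to be finite, whereas Theorem 2 describes runs of polynomial length. For $n\ge6$ the total appears to be dominated by a few very flat stationary points. This suggests that $N(\infty)/W^{(n-1)/4}$ has a stable limit law of index $4/(n-1)$, which we have not proved.
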